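# Convergence rates of the modified forward reflected backward splitting algorithm for arbitrarily large stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the semi-implicit method of Guan and Song for minimizing a sum $f+g$ of convex functions, with $g$ differentiable, stepsize $t$ and reflection parameter $\lambda$. Their analysis bounds $|t-\lambda|$ in terms of the Lipschitz constant of $\nabla g$. We show that a condition on the ratio $\lambda/t$ is enough. In a Hilbert space, $2-\sqrt2<\lambda/t\le1$ gives the rate $o(1/n)$ for the objective values for every $t>0$, without Lipschitz continuity of $\nabla g$. The constant $2-\sqrt2$ is optimal in dimension at least eight. The same rate holds for ratios close enough to $1$ in every reflexive, strictly convex, smooth Banach space whose Bregman distance is symmetric up to a constant factor, in particular in $L^p$ for $1<p<\infty$. This geometric condition is necessary if one ratio below $1$ is to work in all finite powers of the space.

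**Keywords:** forward-backward splitting; convergence rate; unconditional convergence; Bregman distance; Banach spaces

**Mathematics Subject Classification:** 65K05, 90C25, 46B20

## 1. Introduction

Throughout, $X\neq\{0\}$ is a real Banach space that is reflexive, strictly convex and smooth, and $J:X\to X^*$ is its normalized duality mapping. We are concerned with the problem

$$\min_{x\in X}\ \Phi(x):=f(x)+g(x) \tag{1.1}$$

under three standing assumptions:

- $f$ is a proper lower semicontinuous convex function on $X$.
- $g:X\to\mathbb R$ is convex, continuous and Gâteaux differentiable.
- $\Phi$ attains its infimum $\Phi^*$. We write $\mathrm{Sol}(P)$ for the set of minimizers.

Lipschitz continuity of $\nabla g$, with constant $L$, is assumed only where we say so.

In a Hilbert space the basic method for (1.1) is the forward-backward iteration

$$x_{n+1}=\mathrm{prox}_{tf}(x_n-t\nabla g(x_n)),$$

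which converges weakly when $\nabla g$ is Lipschitz and $0<t<2/L$ [1]. Malitsky and Tam [2] added a reflection term proportional to $\nabla g(x_n)-\nabla g(x_{n-1})$, and Bredies [3] carried forward-backward splitting to Banach spaces. In 2023, Guan and Song [4] made the reflection implicit and proposed

$$Jx_n-Jx_{n+1}-t_n\nabla g(x_n)-\lambda_n(\nabla g(x_{n+1})-\nabla g(x_n))\in t_n\partial f(x_{n+1}). \tag{1.2}$$

Put $T_n=\sum_{i<n}t_i$. Their principal estimate [4, Proposition 3.7] is $\Phi(x_n)-\Phi^*=O(T_n^{-1/2})$, which becomes $O(1/n)$ when $\inf t_n>0$. It assumes $\sup_n L|t_n-\lambda_n|<c$, where

$$\langle Jx-Jy,x-y\rangle\ge c\max\{\|x-y\|^2,\|Jx-Jy\|^2\},\qquad \forall x,y\in X, \tag{1.3}$$

and its proof also uses a bound on the iterates. By Kwapień's theorem [5], condition (1.3) forces $X$ to be isomorphic to a Hilbert space.

For a fixed ratio $\theta=\lambda_n/t_n<1$, the scheme (1.2) is a Bregman forward-backward method for the splitting $(f+\theta g)+(1-\theta)g$. Under relative smoothness, such methods have the rate $O(1/n)$ by Bauschke, Bolte and Teboulle [6], and $o(1/n)$ by Bùi and Combettes [7]. A condition of Renaud and Cohen [8], in the form of [7, Proposition 2.1(iv)], admits constant stepsizes

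$$t<\frac{2c}{L(1-\theta)^2}, \tag{1.4}$$

where $c$ is the strong monotonicity constant of $J$. In all these results the curvature of $g$ limits the stepsize. Adaptive methods such as [9] replace the global constant by local curvature estimates. For linear problems, implicit-explicit schemes can be stable for every stepsize [10], and for quadratic $f$ and $g$ in Euclidean space the threshold for (1.2) is the Crank–Nicolson ratio $\theta=1/2$. We know of no corresponding result for general convex $f$ and $g$.

We prove the following.

1. If $\nabla g$ is Lipschitz and $J$ is strongly monotone, the rate $O(T_n^{-1/2})$ improves to $O(1/T_n)$ for bounded iterates, on a larger parameter range. If $\lambda_{n+1}\le\lambda_n+t_{n+1}$ and $T_n\to\infty$, boundedness is automatic and the rate is $o(1/T_n)$ (Theorem 3.1).
2. Suppose that the Bregman distance of $X$ is symmetric up to a constant factor, as it is under (1.3) and in $L^p$, $1<p<\infty$. If $T_n\to\infty$, $t_{n+1}/t_n$ is bounded, and $\lambda_n/t_n$ stays in an explicit interval $[\theta,1]$, then the rate is $o(1/T_n)$. Neither a bound on $t_n$ nor Lipschitz continuity of $\nabla g$ is needed (Theorem 3.2).
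3. In a Hilbert space of dimension at least eight, a ratio $\theta\in[0,1)$ works for all constant stepsizes and all problems with Lipschitz gradient if and only if $\theta\ge2-\sqrt2$ (Theorems 3.3 and 3.4). In particular, the Crank–Nicolson ratio fails.
4. The geometric condition in item 2 holds if and only if some ratio $\theta<1$ works, in the same sense, in every finite power of $X$ (Corollary 3.1).

Item 1 refines standard arguments, and items 2–4 are the main contribution. Several of the techniques have precedents. Testing an optimality condition at the following iterate is used by Malitsky [11]. Energies that combine convexity inequalities over several steps appear in Lessard, Recht and Packard [12]. Cycles on regular polygons were used for the heavy-ball method by Goujaud, Taylor and Dieuleveut [13].

## 2. Mathematical toolbox

For $x,y\in X$ define

$$D(x,y)=\tfrac12\|x\|^2-\langle Jx,y\rangle+\tfrac12\|y\|^2,\qquad G(x,y)=g(y)-g(x)-\langle\nabla g(x),y-x\rangle,$$

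$$S(x,y)=D(x,y)+D(y,x)=\langle Jx-Jy,x-y\rangle .$$

Thus $2D$ is the function $W$ of [4]. We have $G\ge0$, $D(x,y)\ge\frac12(\|x\|-\|y\|)^2$, and $D(x,y)>0$ for $x\ne y$. Since $J$ is norm-to-weak continuous, $(x,y)\mapsto\langle Jx,y\rangle$ is continuous. The three-point identity is

$$\langle Jy-Jx,z-y\rangle=D(x,z)-D(x,y)-D(y,z), \tag{2.1}$$

and it also holds with $(\nabla g,G)$ in place of $(J,D)$. If

$$S(x,y)\ge c\|x-y\|^2,\qquad\forall x,y\in X, \tag{2.2}$$

then integration along a segment gives $D(x,y)\ge\frac c2\|x-y\|^2$.

We call $X$ *quasi-symmetric* if

$$K(X):=\sup_{x\ne y}\frac{D(x,y)}{D(y,x)}<\infty .$$

The number $1/K(X)$ is the symmetry coefficient of $\frac12\|\cdot\|^2$ in the sense of [6]; see also [14, 15]. Let $\beta(X)$ be the least $\beta\ge1$ such that

$$\langle Jy-Jx,z-y\rangle\le\frac\beta2\big(S(x,y)+S(y,z)\big),\qquad\forall x,y,z\in X, \tag{2.3}$$

with $\beta(X)=\infty$ if there is none.

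The power $X^N$ carries the norm $(\sum_k\|y_k\|^2)^{1/2}$. It is again reflexive, strictly convex and smooth, and its duality mapping acts coordinatewise. Hence $K(X^N)=K(X)$ and $\beta(X^N)=\beta(X)$.

We write $\tau_\Omega$ for the indicator function of a set $\Omega$, $|\cdot|$ for a Euclidean norm, and $s^\pm=\max\{\pm s,0\}$. The symbol $[i=j]$ equals $1$ if $i=j$ and $0$ otherwise.

The idea behind part (i) of the next lemma is familiar from the engulfing property of convex functions [16], and an analogue of (iii) for $p$-th powers is in [14]. We prove the forms that we need.

**Lemma 2.1.**

(i) *If $X$ is quasi-symmetric, then $\beta(X)\le4K(X)+2$.*

(ii) *If (1.3) holds with $c>0$, then $X$ is quasi-symmetric and $\beta(X)\le1/c$.*

(iii) *Every nonzero closed subspace of an $L^p$ space, $1<p<\infty$, is quasi-symmetric.*

*Proof.* (i). Write $K=K(X)$ and fix $x,y,z$. Put

$$\varepsilon=\frac1{2K+1},\qquad w=y-\varepsilon(z-y),\qquad \psi(s)=D(y,y+s(z-y)),\qquad m=-\psi'(-\varepsilon).$$

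The function $\psi$ is convex and nonnegative, with $\psi(0)=0$ and $\psi'(1)=S(y,z)$. Convexity gives $\psi(-\varepsilon)\le\varepsilon m$. The inequality $S(w,z)\le(K+1)D(z,w)$ reads

$$(1+\varepsilon)(m+\psi'(1))\le(K+1)\big(\psi(-\varepsilon)-\psi(1)+(1+\varepsilon)\psi'(1)\big).$$

Since $(K+1)\varepsilon=(1+\varepsilon)/2$, it follows that $m\le2K\psi'(1)$. Thus $D(y,w)=\psi(-\varepsilon)\le S(y,z)$. By (2.1),

$$\varepsilon\langle Jy-Jx,z-y\rangle=D(x,y)+D(y,w)-D(x,w)\le S(x,y)+S(y,z).$$

(ii). Taking $y=0$ in (1.3) gives $c\le1$. The condition also implies $\frac c2\|x-y\|^2\le D(x,y)\le S(x,y)\le\frac1c\|x-y\|^2$, so $K(X)<\infty$. The left side of (2.3) is at most $\frac12\|Jy-Jx\|^2+\frac12\|z-y\|^2$, so $\beta(X)\le1/c$.

(iii). Write $a^{\langle s\rangle}=|a|^s\operatorname{sgn}a$. The two functions

$$d(a,b)=\tfrac{p-1}{p}|a|^p+\tfrac1p|b|^p-a^{\langle p-1\rangle}b,\qquad \big(a^{\langle p/2\rangle}-b^{\langle p/2\rangle}\big)^2$$

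on $\mathbb R^2$ are continuous, even, homogeneous of degree $p$, and vanish exactly on the diagonal. Their quotient at $(1,b)$ tends to $2(p-1)/p^2$ as $b\to1$. By compactness, each is bounded by a constant multiple of the other. The second is symmetric, so $d(a,b)\le K_p\,d(b,a)$ for some $K_p\ge1$. For unit vectors $u,v$ and $r,s\ge0$,

$$D(ru,sv)=\tfrac12(r-s)^2+rs\,(1-\langle Ju,v\rangle)=\tfrac12(r-s)^2+rs\int d(u,v).$$

Hence $K(X)\le K_p$. □

The remaining lemmas are standard.

**Lemma 2.2.** *If $\nabla g$ is $L$-Lipschitz, then $\|\nabla g(x)-\nabla g(y)\|^2\le2LG(x,y)$ for all $x,y\in X$.*

*Proof.* The descent lemma gives $0\le G(x,y+v)\le G(x,y)+\langle\nabla g(y)-\nabla g(x),v\rangle+\frac L2\|v\|^2$. Minimize over $v$. □

**Lemma 2.3.** *Let $t_n>0$, and let $\{v_n\}$ be nonnegative and nonincreasing with $\sum_nt_nv_n<\infty$. Then $T_{n+1}v_n\le\sum_it_iv_i$. If $T_n\to\infty$, then $T_{n+1}v_n\to0$.*

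*Proof.* For $m\le n$ we have $T_{n+1}v_n\le T_mv_n+\sum_{i\ge m}t_iv_i$. The case $m=0$ is the first claim, and it gives $v_n\to0$ if $T_n\to\infty$. Now let $n\to\infty$ and then $m\to\infty$. □

**Lemma 2.4.** *Suppose that $D(x_{n+1},z)\le D(x_n,z)+\varepsilon_n$ for every $z\in\mathrm{Sol}(P)$, where $\varepsilon_n\ge0$ is summable. Then $\{x_n\}$ is bounded. If also $\Phi(x_n)\to\Phi^*$, its weak accumulation points lie in $\mathrm{Sol}(P)$. If moreover $J$ is weakly sequentially continuous, then $\{x_n\}$ converges weakly.*

*Proof.* Each sequence $D(x_n,z)$ converges, which gives boundedness. The second claim follows from weak lower semicontinuity of $\Phi$. For two weak accumulation points $z,z'$, the sequence $\langle Jx_n,z-z'\rangle$ converges. Weak continuity of $J$ then gives $S(z,z')=0$. □

## 3. Main results

**Algorithm 3.1** (Guan and Song [4]). *Choose $x_0\in\operatorname{dom}f$, $t_n>0$ and $\lambda_n\ge0$, and put $\mu_n=t_n-\lambda_n$. Determine $x_{n+1}$ from*

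$$Jx_n-Jx_{n+1}-\lambda_n\nabla g(x_{n+1})-\mu_n\nabla g(x_n)\in t_n\partial f(x_{n+1}). \tag{3.1}$$

**Remark 3.1.** Inclusion (3.1) is (1.2) rearranged. It characterizes the unique minimizer of the strictly convex, coercive, lower semicontinuous function

$$D(x_n,\cdot)+t_nf+\lambda_ng+\mu_n\langle\nabla g(x_n),\cdot\rangle ,$$

so the algorithm is well defined. Requiring $x_0\in\operatorname{dom}f$ costs at most one step, because $x_1\in\operatorname{dom}f$ for any starting point.

Given a sequence generated by Algorithm 3.1 and a point $z\in\mathrm{Sol}(P)$, we write

$$\delta_n=\Phi(x_n)-\Phi^*,\quad R_n=D(x_n,z),\quad d_n=x_{n+1}-x_n,\quad a_n=G(x_n,x_{n+1}),\quad b_n=G(x_{n+1},x_n).$$

**Proposition 3.1.** *For all $n\ge0$ and $y\in\operatorname{dom}f$,*

$$t_n(\Phi(x_{n+1})-\Phi(y))+\lambda_nG(x_{n+1},y)+\mu_nG(x_n,y)+\langle Jx_{n+1}-Jx_n,x_{n+1}-y\rangle\le\mu_na_n. \tag{3.2}$$

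*In particular,*

$$t_n(\delta_{n+1}-\delta_n)+\lambda_nb_n+S(x_n,x_{n+1})\le\mu_na_n, \tag{3.3}$$

$$t_n\delta_{n+1}+\lambda_nG(x_{n+1},z)+\mu_nG(x_n,z)+R_{n+1}-R_n\le\mu_na_n-D(x_n,x_{n+1}). \tag{3.4}$$

*Proof.* By (3.1),

$$t_n(f(x_{n+1})-f(y))+\langle Jx_{n+1}-Jx_n+\lambda_n\nabla g(x_{n+1})+\mu_n\nabla g(x_n),x_{n+1}-y\rangle\le0 .$$

We obtain (3.2) by substituting

$$\begin{aligned}
\langle\nabla g(x_{n+1}),x_{n+1}-y\rangle&=g(x_{n+1})-g(y)+G(x_{n+1},y),\\
\langle\nabla g(x_n),x_{n+1}-y\rangle&=g(x_{n+1})-g(y)+G(x_n,y)-a_n .
\end{aligned}$$

The choice $y=x_n$ gives (3.3). The choice $y=z$, together with (2.1), gives (3.4). □

We begin with the Lipschitz setting of [4].

**Theorem 3.1.** *Let $\{x_n\}$ be generated by Algorithm 3.1. Assume that (2.2) holds with $c>0$, that $\nabla g$ is $L$-Lipschitz, that $\sup_n|\mu_n|<\infty$, and that for some $\kappa\in(0,1)$,*

$$L(\mu_n^+)^2\le2\kappa c\,t_n,\qquad\forall n. \tag{3.5}$$

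*Put $\Gamma=(1-\kappa)^{-1}\sup_n\mu_n^+(L\mu_n/c-1)^+$. Then $\{\Phi(x_n)\}$ is nonincreasing, and the following hold.*

(i) *If $\lambda_{n+1}\le\lambda_n+t_{n+1}$ for all $n$, then $\{x_n\}$ is bounded and*

$$\delta_n\le\frac{R_0+\mu_0^-G(x_0,z)+\Gamma\delta_0}{T_n+\Gamma},\qquad n\ge1 .$$

*If in addition $T_n\to\infty$, then $\delta_n=o(1/T_n)$.*

(ii) *If $\{x_n\}$ is bounded, then $\sup_nT_n\delta_n<\infty$.*

*Proof.* By Lemma 2.2, $a_n+b_n=\langle\nabla g(x_{n+1})-\nabla g(x_n),d_n\rangle\le\sqrt{2Lb_n}\,\|d_n\|$. Hence, for every $\nu>0$,

$$\mu_n(a_n+b_n)\le\nu\|d_n\|^2+\frac{L(\mu_n^+)^2}{2\nu}\,b_n .$$

With $\nu=c$, inequalities (3.3) and (3.5) give $\delta_n-\delta_{n+1}\ge(1-\kappa)b_n\ge0$. With $\nu=c/2$ and $\mu_n>0$, we get $\mu_na_n-D(x_n,x_{n+1})\le\mu_n(L\mu_n/c-1)b_n$. Therefore

$$\mu_na_n-D(x_n,x_{n+1})\le\Gamma(\delta_n-\delta_{n+1}). \tag{3.6}$$

This also holds when $\mu_n\le0$, because the left side is then nonpositive.

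(i). Let $E_n=R_n+\mu_n^-G(x_n,z)+\Gamma\delta_n$. The hypothesis says that $\mu_{n+1}^-\le\lambda_n$, so (3.4) and (3.6) give

$$E_{n+1}+t_n\delta_{n+1}\le E_n .$$

Thus $\{R_n\}$ is bounded, and so is $\{x_n\}$. Summation gives $T_n\delta_n\le E_0-E_n\le E_0-\Gamma\delta_n$. The last claim follows from Lemma 2.3.

(ii). Put $F_n=R_n+\Gamma\delta_n$ and $\varepsilon_n=\mu_n^-\|\nabla g(x_{n+1})-\nabla g(x_n)\|\,\|x_{n+1}-z\|$. We claim that

$$t_n\delta_{n+1}\le F_n-F_{n+1}+\varepsilon_n. \tag{3.7}$$

For $\mu_n\ge0$ this follows from (3.4) and (3.6). For $\mu_n<0$ it follows from (3.4), the inequality $\lambda_n\ge\mu_n^-$, and the identity

$$G(x_n,z)-G(x_{n+1},z)-a_n=\langle\nabla g(x_{n+1})-\nabla g(x_n),z-x_{n+1}\rangle .$$

When $\mu_n<0$, inequality (3.3) also gives $\mu_n^-b_n\le t_n(\delta_n-\delta_{n+1})$. By Lemma 2.2 and the boundedness assumptions, there is therefore a constant $C$ such that

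$$F_n\le C,\qquad\varepsilon_n\le C,\qquad\varepsilon_n\le C\sqrt{t_n(\delta_n-\delta_{n+1})},\qquad\forall n.$$

Given $n\ge1$, let $m$ be the least index with $T_m\ge T_n/2$. Sum (3.7) from $m-1$ to $n-1$. Bounding $\varepsilon_{m-1}$ by $C$ and the other errors by the Cauchy–Schwarz inequality, we get

$$\tfrac12T_n\delta_n\le2C+C\sqrt{(T_n-T_m)\delta_m}\le2C+C\sqrt{T_m\delta_m}.$$

Hence $B_n=\max_{k\le n}T_k\delta_k$ satisfies $B_n\le4C+2C\sqrt{B_n}$ and is bounded. □

**Remark 3.2.** The hypothesis $L|\mu_n|<c$ of [4, Proposition 3.7] implies (3.5) with $\kappa=1/2$, since $\mu_n^+\le t_n$. The extra condition in (i) holds, for example, if $\lambda_n\le t_n$ for all $n$ or if $\{\lambda_n\}$ is nonincreasing. For constant parameters with $\lambda<t$, condition (3.5) describes the known range (1.4).

We now remove the dependence on $L$. The error $a_n$ on the right of (3.3) also appears on the left of (3.2), when the preceding step is tested at $y=x_{n+1}$. This lets us control $a_n$ without any curvature bound on $g$.

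**Theorem 3.2.** *Let $X$ be quasi-symmetric, put $\beta=\beta(X)$, and let $\{x_n\}$ be generated by Algorithm 3.1. Assume that, for some $q\ge1$ and all $n$,*

$$t_{n+1}\le qt_n,\qquad\theta t_n\le\lambda_n\le t_n,\qquad\text{where}\quad\frac{1+\beta q^2}{2+\beta q^2}<\theta<1 .$$

*Then the following hold.*

(i) *The sequence $\{x_n\}$ is bounded. There is a constant $C$, depending only on $\theta,\beta,q$, such that*

$$\Phi(x_n)-\Phi^*\le\frac{C\,\big(R_0+t_0a_0+S(x_0,x_1)\big)}{T_n},\qquad n\ge1 .$$

(ii) *If $T_n\to\infty$, then $\Phi(x_n)-\Phi^*=o(1/T_n)$ and every weak accumulation point of $\{x_n\}$ lies in $\mathrm{Sol}(P)$. If moreover $J$ is weakly sequentially continuous, then $\{x_n\}$ converges weakly.*

*Proof.* By Lemma 2.1, $\beta<\infty$. Put $\rho=1-\theta$ and $\sigma_n=S(x_n,x_{n+1})/t_n$. Since $\theta>\rho(1+\beta q^2)$, we can choose $m>\beta q$ and $\eta>0$ with $\theta>\rho(1+qm+\eta)$. Note that $m>1$.

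As $0\le\mu_n\le\rho t_n$, inequalities (3.3) and (3.4) give

$$\delta_{n+1}-\delta_n+\sigma_n\le\rho a_n, \tag{3.8}$$

$$t_n\delta_{n+1}+R_{n+1}\le R_n+\rho t_na_n. \tag{3.9}$$

For $n\ge1$, apply (3.2) at index $n-1$ with $y=x_{n+1}$ and divide by $t_{n-1}$. Using (2.3), we obtain

$$\delta_n-\delta_{n+1}+\theta a_n\le\rho a_{n-1}+\frac{\langle Jx_n-Jx_{n-1},x_{n+1}-x_n\rangle}{t_{n-1}}\le\rho a_{n-1}+\frac\beta2(\sigma_{n-1}+q\sigma_n). \tag{3.10}$$

Define

$$V_n=(m-1)\delta_{n+1}+\rho a_n+\tfrac\beta2\sigma_n\ge0 .$$

Adding $m$ times (3.8) to (3.10) gives

$$V_n+\big(\theta-(m+1)\rho\big)a_n+\Big(m-\frac{\beta(1+q)}2\Big)\sigma_n\le V_{n-1}. \tag{3.11}$$

Both coefficients are positive, so $\{V_n\}$ is nonincreasing.

Next put $k=(q-1)(m-1)+\eta$ and $E_n=qt_nV_n+kR_{n+1}$. Multiply (3.11) by $t_n$, use $t_nV_{n-1}\le qt_{n-1}V_{n-1}$, and add $k$ times (3.9). After rearrangement,

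$$E_n+t_n\Big(\eta\,\delta_{n+1}+\big(\theta-\rho(1+qm+\eta)\big)a_n+(m-\beta q)\sigma_n\Big)\le E_{n-1}.$$

The three coefficients are positive. Hence $E_n+\varepsilon t_nV_n\le E_{n-1}$ for some $\varepsilon=\varepsilon(\theta,\beta,q)>0$, and

$$\sum_{n\ge0}t_nV_n\le(1+1/\varepsilon)E_0 .$$

By (3.9) with $n=0$, $E_0$ is at most a constant multiple of $R_0+t_0a_0+S(x_0,x_1)$. Since $\delta_{n+1}\le V_n/(m-1)$, Lemma 2.3 yields both rates. Finally, $\sum t_na_n<\infty$, so (3.9) and Lemma 2.4 give the other assertions. □

**Remark 3.3.** Under condition (1.3) of [4], Theorem 3.2 applies to every constant stepsize as soon as $\theta>(1+c)/(1+2c)$. It also applies in every $L^p$ with $1<p<\infty$.

For $p>2$, small explicit steps are no substitute for the ratio condition. On $(\mathbb R^2,\|\cdot\|_p)$ take $f=\tau_{\{y_1=1\}}$, $g(y)=y_2^2/2$, $\lambda_n=0$ and $t_n=t\in(0,2)$. Then (3.1) has the two-cycle $(1,\pm s)$, where $s>0$ solves $(s/\|(1,s)\|_p)^{p-2}=t/2$.

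In a Hilbert space with constant stepsize, Theorem 3.2 requires $\theta>2/3$. Testing at two earlier iterates lowers this to the optimal value.

**Theorem 3.3.** *Let $X$ be a Hilbert space, let $t>0$ be arbitrary, and let $\{x_n\}$ be generated by Algorithm 3.1 with $t_n=t$. Assume one of the following:*

(a) *$\theta t\le\lambda_n\le t$ for all $n$, where $2-\sqrt2<\theta<1$;*

(b) *$\lambda_n=\theta t$ for all $n$, where $\theta=2-\sqrt2$, and $\nabla g$ is Lipschitz continuous.*

*Then $\Phi(x_n)-\Phi^*=o(1/n)$ and $\{x_n\}$ converges weakly to a point of $\mathrm{Sol}(P)$. In case (a) there is a constant $C$, depending only on $\theta$, such that*

$$\Phi(x_n)-\Phi^*\le\frac Cn\Big(\frac{\|x_0-z\|^2}{t}+\delta_0+a_0\Big),\qquad n\ge1. \tag{3.12}$$

*Proof.* Put

$$\rho=1-\theta,\qquad r=\theta/\rho,\qquad p_n=t\delta_n,\qquad h_n=\rho ta_n,\qquad\gamma=(\sqrt2-1)/2 .$$

Then $r>\sqrt2$ in case (a) and $r=\sqrt2$ in case (b). Inequality (3.2) at index $n-1$ with $y=x_{n+1}$ gives

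$$p_n-p_{n+1}+rh_n-\langle d_n,d_{n-1}\rangle\le h_{n-1}. \tag{3.13}$$

At index $n$, the choices $y=x_n,\ x_{n-1},\ x_{n-2}$ give, whenever these points are defined,

$$p_{n+1}-p_n+\|d_n\|^2\le h_n, \tag{3.14}$$

$$p_{n+1}-p_{n-1}+\mu_nb_{n-1}+\langle d_n,d_n+d_{n-1}\rangle\le h_n, \tag{3.15}$$

$$p_{n+1}-p_{n-2}+\langle d_n,d_n+d_{n-1}+d_{n-2}\rangle\le h_n. \tag{3.16}$$

*Step 1: a decreasing energy.* For $n\ge1$ define

$$Q_n=\tfrac\gamma2\big(\|d_n\|^2+\|\sqrt2\,d_n-d_{n-1}\|^2\big),$$

$$V_n=h_n-(1-2\gamma)p_{n+1}+2\gamma p_n+\gamma p_{n-1}+Q_n .$$

Since $1-2\gamma=2\sqrt2\,\gamma$, expansion of the squares shows that

$$2\gamma\|d_n\|^2-(1-2\gamma)\langle d_n,d_{n-1}\rangle+\gamma\langle d_n,d_{n-2}\rangle=Q_n-Q_{n-1}+\tfrac\gamma2\|d_n-\sqrt2\,d_{n-1}+d_{n-2}\|^2 .$$

Add $\gamma$ times (3.15) and $\gamma$ times (3.16) to (3.13). The inner products sum to the left side of this identity. As $1+2\gamma=\sqrt2$, we obtain

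$$V_n+(r-\sqrt2)h_n+\gamma\mu_nb_{n-1}\le V_{n-1},\qquad n\ge2. \tag{3.17}$$

*Step 2: the energy controls the objective.* Bound $p_n$ from below by (3.14) and $p_{n-1}$ by (3.15). This gives

$$V_n\ge(5\gamma-1)p_{n+1}+(1-3\gamma)h_n+\gamma\Big(\tfrac92\|d_n\|^2-(\sqrt2-1)\langle d_n,d_{n-1}\rangle+\tfrac12\|d_{n-1}\|^2\Big).$$

The quadratic form is nonnegative, $1-3\gamma>0$, and $5\gamma-1=(\sqrt{50}-7)/2>0$. Hence

$$V_n\ge(5\gamma-1)p_{n+1}\ge0,\qquad n\ge1. \tag{3.18}$$

*Step 3: the sum $H=\sum_{n\ge0}h_n$ is finite.* In case (a), (3.17) and (3.18) give

$$H\le h_0+h_1+\frac{V_1}{r-\sqrt2}.$$

In case (b) they give $\sum b_n<\infty$. By Lemma 2.2,

$$h_n\le\rho t\sqrt{2Lb_n}\,\|d_n\|\le\tfrac12\|d_n\|^2+L\rho^2t^2b_n .$$

Together with (3.14), this yields $h_n\le p_n-p_{n+1}+2L\rho^2t^2b_n$. Thus $H<\infty$ in this case too.

*Step 4: conclusion.* By (3.4), $p_{n+1}+R_{n+1}\le R_n+h_n$. Summing this inequality and (3.14), we find

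$$\sum_{n\ge1}p_n\le R_0+H,\qquad\sum_{n\ge0}\|d_n\|^2\le p_0+H .$$

Consequently $\sum_{n\ge1}V_n$ is at most an absolute constant times $R_0+p_0+H$. Lemma 2.3 and (3.18) give $p_n=o(1/n)$, and Lemma 2.4 gives weak convergence.

Lemma 2.3 also bounds $np_n$ by an absolute constant times $R_0+p_0+H$, so for (3.12) it remains to bound $H$ in case (a). Adding (3.13) and (3.14) at $n=1$ gives

$$(r-1)h_1\le h_0+\langle d_1,d_0\rangle-\|d_1\|^2\le h_0+\tfrac14\|d_0\|^2 .$$

By (3.14), $p_1+\|d_0\|^2\le p_0+h_0$ and $\|d_1\|^2\le p_1+h_1$. Thus $h_1$, $V_1$ and $H$ are bounded by multiples of $p_0+h_0$ that depend only on $\theta$. □

We turn to sharpness. We say that a pair $(t,\lambda)$ *cycles in $X$* if there is a problem (1.1) on $X$, with $\nabla g$ Lipschitz, for which Algorithm 3.1 with $t_n=t$ and $\lambda_n=\lambda$ has a periodic orbit on which $\Phi$ is constant and larger than $\Phi^*$.

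**Proposition 3.2.** *Let $0\le\lambda<t$, $\mu=t-\lambda$ and $N\ge3$. Given points $x_i\in X$, $i\in\mathbb Z_N$, put*

$$M_{ij}=\langle Jx_{i+1}-Jx_i,x_{i+1}-x_j\rangle .$$

(i) *Let $\Xi$ be a bounded linear map from $X$ to Euclidean $\mathbb R^{N}$ that sends each $x_j$ to the basis vector $e_j$. Suppose that $a,\eta>0$ satisfy*

$$M_{ij}+\lambda\eta+\lambda a\,[j=i+2]<\mu a,\qquad\forall i,\ \forall j\ne i+1. \tag{3.19}$$

*Then $(t,\lambda)$ cycles in $X$, with orbit $(x_i)$ and with $L\le(a+\eta)^2\|\Xi\|^2/\eta$.*

(ii) *Suppose that $\dim X\ge N$ and that, for some $\omega>0$,*

$$M_{ij}+\frac\lambda\mu\,\omega\,[j=i+2]<\omega,\qquad\forall i,\ \forall j\ne i+1. \tag{3.20}$$

*Then $(t,\lambda)$ cycles in $X$.*

*Proof.* (i). Let $\Sigma$ be the probability simplex in $\mathbb R^N$, and define $A$ by $Ae_j=\eta e_j-ae_{j-1}$. We use a smoothed maximum in the manner of Nesterov [17]:

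$$g(y)=\max_{\pi\in\Sigma}\Big\{\langle\pi,A\Xi y\rangle-\frac\eta2|\pi|^2\Big\}.$$

This function is convex, and $\nabla g(y)=\Xi^*A^*\operatorname{proj}_\Sigma(A\Xi y/\eta)$. Since $\|A\|\le a+\eta$, the stated Lipschitz bound holds. The projection of $e_i-(a/\eta)e_{i-1}$ onto $\Sigma$ is $e_i$. Hence $g(x_i)=\eta/2$, and $u_i:=\nabla g(x_i)$ satisfies

$$\langle u_i,x_j\rangle=\eta\,[j=i]-a\,[j=i+1].$$

Define $v_{i+1}$ by $tv_{i+1}=Jx_i-Jx_{i+1}-\lambda u_{i+1}-\mu u_i$. For $j\ne i+1$, (3.19) gives

$$t\langle v_{i+1},x_j-x_{i+1}\rangle=M_{ij}+\lambda\eta+\lambda a\,[j=i+2]-\mu a-\mu\eta\,[j=i]<0. \tag{3.21}$$

Let $\Omega$ be the convex hull of the points $x_i$, and put

$$f(y)=\max_i\langle v_i,y-x_i\rangle+\tau_\Omega(y).$$

By (3.21), $f(x_i)=0$ and $v_i\in\partial f(x_i)$. So the periodic sequence $(x_i)$ satisfies (3.1), and $\Phi(x_i)=\eta/2$. The function $\Phi$ attains its minimum because $\Omega$ is compact. At the barycenter $\bar x$ of the $x_i$, we have $f(\bar x)<0$ by (3.21) and $g(\bar x)\le\eta/2$ by convexity. Thus $\Phi^*<\eta/2$.

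(ii). The strict inequalities (3.20) survive small perturbations of the points. We may therefore assume that the points are linearly independent, and then $\Xi$ exists by the Hahn–Banach theorem. Apply (i) with $a=\omega/\mu$ and $\eta$ small. □

**Theorem 3.4.** *Let $0\le\lambda<t$ and $\mu=t-\lambda$.*

(i) *If $\lambda<(2-\sqrt2)t$, then $(t,\lambda)$ cycles in every Hilbert space of dimension at least $8$, and in every infinite-dimensional $X$.*

(ii) *If $25(\lambda/\mu)^2<K(X)+1$, then $(t,\lambda)$ cycles in $X^N$ for some $N$.*

(iii) *If $0<c<1$ and $L\mu^2>8ct$, then $(t,\lambda)$ cycles, with an $L$-Lipschitz gradient, in some finite-dimensional smooth space satisfying (2.2).*

*Proof.* Write $r=\lambda/\mu$.

(i). Here $r<\sqrt2$. In the Euclidean plane take the regular octagon $x_i=(\cos\frac{i\pi}4,\sin\frac{i\pi}4)$. Then

$$M_{i,i+l}=1-\cos\frac\pi4-\cos\frac{(l-1)\pi}4+\cos\frac{l\pi}4 .$$

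For $l=0,\dots,7$ these numbers are

$$2-\sqrt2,\quad0,\quad1-\sqrt2,\quad1-\sqrt2,\quad0,\quad2-\sqrt2,\quad1,\quad1 .$$

So (3.20) holds as soon as $\omega>1$ and $(r-1)\omega<\sqrt2-1$. Such an $\omega$ exists, and Proposition 3.2(ii) settles the Hilbert case.

If $X$ is infinite-dimensional, Dvoretzky's theorem [18] provides linear maps $U_k:\mathbb R^2\to X$ with $|w|\le\|U_kw\|\le(1+1/k)|w|$. When finite differentiable convex functions on $\mathbb R^2$ converge pointwise to a differentiable function, their gradients converge [19, Theorem 25.7]. Applied to $\frac12\|U_k\cdot\|^2$, this gives $\langle JU_kw,U_kw'\rangle\to\langle w,w'\rangle$. Hence the points $U_kx_i$ satisfy (3.20) for large $k$.

(ii). Choose distinct $x,y\in X$ with $25r^2D(y,x)<S(x,y)$. The function

$$\varphi(s)=\frac{\langle J(x+s(y-x))-Jx,\,y-x\rangle}{S(x,y)}$$

is an increasing homeomorphism of $[0,1]$. Let $\varepsilon\in(0,1)$ solve $\varphi(\varepsilon)=1-\varepsilon$. Then

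$$\varepsilon^2\le\int_0^1(1-\varphi(s))\,ds=\frac{D(y,x)}{S(x,y)},$$

so $5r\varepsilon<1$. Fix $N\ge3+1/\varepsilon$ and define an $N$-periodic sequence by

$$s_0=0,\qquad s_1=\varepsilon,\qquad s_2=1,\qquad s_k=\varphi^{-1}\Big((1-\varepsilon)\frac{N-k}{N-3}\Big)\quad(3\le k\le N).$$

The increments $\Delta_k=\varphi(s_{k+1})-\varphi(s_k)$ satisfy $\Delta_0=1-\varepsilon$, $\Delta_1=\varepsilon$, and $-\varepsilon\le\Delta_k\le0$ for the other $k\in\mathbb Z_N$. Moreover $\sum_k|\Delta_k|=2$.

Let $x_i=(x+s_{i+k}(y-x))_{k\in\mathbb Z_N}\in X^N$. Since $s_k-(1-\varepsilon)[k=2]$ lies in $[0,\varepsilon]$ for every $k$,

$$\frac{M_{i,i+l}}{S(x,y)}=\sum_k\Delta_k(s_{k+1}-s_{k+l})\le(1-\varepsilon)(\Delta_1-\Delta_{2-l})+2\varepsilon .$$

The right side is at most $4\varepsilon$ for every $l$, and at most $5\varepsilon-1$ for $l=2$. As $5r\varepsilon<1$, condition (3.20) holds with $\omega=5\varepsilon S(x,y)$. Since $\dim X^N\ge N$, Proposition 3.2(ii) applies.

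(iii). Choose $s,\varepsilon>0$ such that

$$1+s^2<\frac1c,\qquad\frac{(4+3\varepsilon)^2\,t}{2\mu^2(1+s^2)}\le L .$$

Put $\eta=2/t$ and $a=(2+3\varepsilon+\lambda\eta)/\mu$, so that $a+\eta=(4+3\varepsilon)/\mu$. Fix $N\ge4$ with $(N-4)\varepsilon\ge\lambda a$. Define an $N$-periodic sequence by $k_1=\varepsilon$ and $k_l=(N-l)\varepsilon$ for $2\le l\le N$.

For parameters $\Lambda>0$ and $\nu\ge2$, and for $y=(y',w)\in\mathbb R\times\mathbb R^N$, set

$$\psi_i(y)=\frac1\Lambda\Big(y'-\sum_jk_{j-i}w_j\Big),\qquad Q(y)=\Big(s^\nu|w|^\nu+\sum_i|\psi_i(y)|^\nu\Big)^{1/\nu},$$

$$\|y\|^2=|y|^2+Q(y)^2 .$$

This norm is smooth and strictly convex, and $S(x,y)\ge|x-y|^2$ because $Q^2$ is convex. Uniformly in $\nu$ we have $Q(y)\le(s+O(1/\Lambda))|y|$, so (2.2) holds for large $\Lambda$. The map $\Xi y=w$ satisfies $\|\Xi\|^2\le1/(1+s^2)$.

Let $x_i=(\Lambda^2,e_i)$, so that $\psi_i(x_j)=\Lambda-k_{j-i}/\Lambda$. Fix $\Lambda$ so large that (2.2) holds and $\psi_i(x_i)=\Lambda$ strictly exceeds both $s$ and every $|\psi_l(x_i)|$ with $l\ne i$. Differentiating $\frac12\|\cdot\|^2$ shows that $Jx_i\to x_i+\Lambda\psi_i$ as $\nu\to\infty$. Thus, for $2\le l\le N$,

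$$M_{i,i+l}\to1+[l=N]+k_1+k_{l-1}-k_l .$$

The limit equals $1-(N-4)\varepsilon\le1-\lambda a$ for $l=2$, and it is at most $2+2\varepsilon$ otherwise. Hence (3.19) holds for large $\nu$. Proposition 3.2(i) gives a cycle with Lipschitz constant at most $(a+\eta)^2/(\eta(1+s^2))\le L$. □

Call $\theta\in[0,1)$ *unconditional for $X$* if $\Phi(x_n)\to\Phi^*$ for every problem (1.1) on $X$ with Lipschitz gradient, every starting point and every $t>0$, when $t_n=t$ and $\lambda_n=\theta t$.

**Corollary 3.1.**

(i) *In a Hilbert space of dimension at least $8$, a ratio $\theta\in[0,1)$ is unconditional if and only if $\theta\ge2-\sqrt2$. No infinite-dimensional $X$ has a smaller unconditional ratio.*

(ii) *Some $\theta\in[0,1)$ is unconditional for all the powers $X^N$ if and only if $X$ is quasi-symmetric.*

*Proof.* Part (i) combines Theorems 3.3 and 3.4(i). In (ii), sufficiency follows from Theorem 3.2 with $q=1$, because $\beta(X^N)=\beta(X)$. If $K(X)=\infty$, then Theorem 3.4(ii) applies to every pair with $0\le\lambda<t$. □

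**Remark 3.4.** These results also apply to the classical method $x_{n+1}=\mathrm{prox}_{tf}(x_n-t\nabla g(x_n))$ in a Hilbert space. Suppose that $f-rg$ is convex for some $r\ge0$. The method is then Algorithm 3.1 for the pair $(f-rg,\ (1+r)g)$ with $\lambda=rt/(1+r)$. If $r>\sqrt2$, it therefore converges weakly, with objective error $o(1/n)$, for every $t>0$. By Theorem 3.4(i), this statement is false for each $r<\sqrt2$ in dimension at least $8$.

**Remark 3.5.** For constant parameters with $\lambda<t$, Theorem 3.1 gives convergence in every space satisfying (2.2) when $t-\lambda<\sqrt{2ct/L}$. For $c<1$, Theorem 3.4(iii) shows that this bound is optimal over that class of spaces up to a factor of $2$. We have not determined the exact convergence region for a prescribed $L$, nor the best unconditional ratio in $L^p$ for $p\ne2$.

## 4. Numerical example

The failure of the Crank–Nicolson ratio can be checked in exact arithmetic. Let $X=\mathbb R^5$ be Euclidean, and take $t=2$ and $\lambda=1$. Let $Z$ denote the cyclic shift of coordinates to the right, and put

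$$x_i=Z^i(2,1,0,0,1),\qquad u_i=\tfrac18Z^i(41,-63,37,-11,-15),\qquad v_i=\tfrac18Z^i(7,9,-13,17,-9).$$

These data come from Proposition 3.2(i) with $a=6$ and $\eta=1/2$. With $\Omega=\operatorname{conv}\{x_0,\dots,x_4\}$, the two functions are

$$f(y)=\max_i\langle v_i,y-x_i\rangle+\tau_\Omega(y),\qquad g(y)=\max_{\pi\in\Sigma}\Big\{\sum_i\pi_i\langle u_i,y\rangle-\tfrac14|\pi|^2\Big\}.$$

**Table 1.** One period of Algorithm 3.1 with $t=2$ and $\lambda=1$.

| $n$ | $x_n$ | $\langle u_0,x_n\rangle$ | $\langle v_0,x_n-x_0\rangle$ | $\Phi(x_n)$ |
|---|---|---|---|---|
| 0 | $(2,1,0,0,1)$ | $1/2$ | $0$ | $1/4$ |
| 1 | $(1,2,1,0,0)$ | $-6$ | $-1/4$ | $1/4$ |
| 2 | $(0,1,2,1,0)$ | $0$ | $-7/4$ | $1/4$ |
| 3 | $(0,0,1,2,1)$ | $0$ | $-1/4$ | $1/4$ |
| 4 | $(1,0,0,1,2)$ | $0$ | $-1$ | $1/4$ |

Table 1 and cyclic symmetry show that $\nabla g(x_i)=u_i$ and $v_i\in\partial f(x_i)$. Also $x_i-x_{i+1}-u_i-u_{i+1}=2v_{i+1}$, which is (3.1). Since $\Phi$ is convex and invariant under $Z$, it is minimized at the barycenter $\frac45(1,1,1,1,1)$, where $f=-13/20$ and $g=-23/20$. Hence $\Phi(x_n)-\Phi^*=41/20$ for every $n$.

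On the same problem, raising the ratio from $1/2$ to $3/5$ gives the rate $o(1/n)$ for every stepsize, by Theorem 3.3.
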